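# The value of robust reweighting, measured in observations

Claude

*Autonomous unpublished manuscript*

We ask how far distributional robustness can reduce the expected out-of-sample cost of sample average approximation (SAA). The setting is the unconstrained quadratic model of Anderson and Philpott, with a deterministic Hessian and no random constant term. The random linear term, or price, has a density and finite variance. The ambiguity set may be any closed convex set of weights on the $N$ sample points that contains the uniform weights. It may be tuned to the true distribution, but not to the sample. With one decision variable and a positive log-concave price, every such robust solution has a higher expected cost than SAA with $N+1$ points. We find the exact bound for each $N\ge2$, and show that it is attained only by a shifted exponential price with one particular CVaR set. For any positive scalar price we determine the limiting number of observations that can be gained. With $n$ variables and a nonzero optimal solution, we find the largest asymptotic factor by which the effective sample size can grow for a given mean and covariance. This factor is $n$ in the isotropic case. For log-concave noise, however, the gain from any one ambiguity set is $O(N^{-2})$ when averaged smoothly over the mean.

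*Key words*: distributional robustness, sample average approximation, effective sample size, log-concavity, CVaR

## 1. Introduction

This paper concerns the stochastic quadratic program

$$\text{SQP:}\quad \min_{x\in\mathbb R^n}\ \mathbb E\left[\tfrac12x^\top Hx-g^\top x\right].$$

The matrix $H$ is deterministic and positive definite, and $g$ is a random vector that we interpret as a vector of prices. Given independent observations $g_1,\dots,g_N$, *sample average approximation* (SAA) gives each of them weight $1/N$. A distributionally robust version lets an adversary select the weights from a set $\mathcal P$:

$$\text{DRQP:}\quad \min_{x\in\mathbb R^n}\ \max_{q\in\mathcal P}\ \Big(\tfrac12x^\top Hx-\sum_{i=1}^Nq_ig_i^\top x\Big).$$

Anderson and Philpott (2022) show that the solution of DRQP can have a lower expected out-of-sample cost than that of SAA. For $\phi$-divergence and conditional value at risk (CVaR), as well as for Wasserstein distance, they compute the derivative of the improvement as the ambiguity set grows from a point. Its sign depends on both the set and the distribution. This leaves open how large the improvement can be when the size and the shape of the set are chosen as well as possible.

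The closest results on the size of the improvement are asymptotic. Gotoh et al. (2021a, b) study smooth $\phi$-divergence penalties, for which the best parameter gives a gain of order $N^{-2}$. Lam (2021) rules out a gain of order $N^{-1}$ for solutions that have a nondegenerate linear expansion. Lam and Wang (2026) treat methods that asymptotically perturb the SAA solution by a sample average. In that class a gain of order $N^{-1}$ needs correct side information and a perturbation parameter that does not vanish. These papers allow more general costs than we do, but each relies on an expansion for a given method.

Our bounds hold simultaneously for all sets $\mathcal P$ fixed before sampling. We express them through the *effective sample size* $N_{\rm eff}$, the number of observations that SAA would need to match the robust solution. Assuming that $g$ has a density and finite covariance, we make the following contributions.

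1. For $n=1$ and a positive log-concave price we prove that
$$N_{\rm eff}\le N+1-\frac1{N^2-N+1}.$$
The exponential CVaR example of Anderson and Philpott, at its best radius, is the only case of equality up to location and scale.
2. For $n=1$ and any positive price we identify the smallest constant that bounds $N_{\rm eff}-N$ for all $N$ and $\mathcal P$. CVaR sets approach it as $N\to\infty$.
3. For general $n$ and a nonzero optimal solution we bound $\limsup N_{\rm eff}/N$ in terms of $H$ and the mean and covariance of $g$. For $n\ge2$ we construct log-concave examples that attain the bound. They give a gain of order $N^{-1}$ with a vanishing radius.
4. For log-concave noise in any dimension, we show that the gain from any one set is $O(N^{-2})$ after averaging the mean against a smooth, compactly supported density.

Section 2 sets out the definitions and a representation lemma on which all the bounds rest. Sections 3 and 4 treat one decision variable, Section 5 treats several, and Section 6 discusses the scope of the results. Proofs are collected in two appendices.

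## 2. Measuring improvement

Throughout the paper $N\ge2$, $|\cdot|$ is the Euclidean norm, $\mathbf 1$ is the vector of ones, and a bar denotes a sample average.

ASSUMPTION 1. *The vector $g$ has a density, mean $\mu$ and finite covariance matrix $\Sigma$.*

We write $W=g-\mu$ and $W_i=g_i-\mu$. The solution of SQP is $x^*=H^{-1}\mu$.

**Definition** A *weight set* is a nonrandom closed convex set $\mathcal P$ of probability vectors in $\mathbb R^N$ that contains $\mathbf 1/N$.

A weight set may depend on $N$ and on the distribution of $g$, and need not be invariant under permutations. Examples are the $\phi$-divergence balls on the sample, including total variation, and the CVaR sets

$$\mathcal C(\alpha,\delta)=\Big\{(1-\delta)\mathbf 1/N+\delta p:\ \mathbf 1^\top p=1,\ 0\le p_i\le \tfrac1{\alpha N}\Big\},\qquad \alpha\in(0,1],\ \delta\in[0,1].$$

The set $\mathcal C(\alpha,\delta)$ corresponds to the risk measure $(1-\delta)\mathbb E+\delta\,\mathrm{CVaR}_{1-\alpha}$.

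Let $x$ denote the solution of DRQP. Its expected out-of-sample cost exceeds the optimal value of SQP by

$$\mathcal R(\mathcal P)=\tfrac12\mathbb E\big[(x-x^*)^\top H(x-x^*)\big].$$

For SAA this excess is $\operatorname{tr}(H^{-1}\Sigma)/(2N)$.

**Definition** The *value of the robust solution* (Anderson and Philpott 2022) and the *effective sample size* are

$$\mathrm{VRS}(\mathcal P)=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2N}-\mathcal R(\mathcal P),\qquad N_{\rm eff}(\mathcal P)=\frac{\operatorname{tr}(H^{-1}\Sigma)}{2\mathcal R(\mathcal P)}.$$

Replacing $x$ by $H^{1/2}x$ and $g$ by $H^{-1/2}g$ preserves both quantities, so all calculations take $H=I$. Then $x$ is the point of least norm in

$$K=\Big\{\sum_iq_ig_i:q\in\mathcal P\Big\}.$$

Indeed, that point satisfies

$$x^\top(y-x)\ge0\quad\text{for all }y\in K.\tag{1}$$

Its objective value is therefore $-\frac12|x|^2$, while the value at any other point $x'$ is at least $\frac12|x'|^2-x^\top x'>-\frac12|x|^2$.

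We describe a weight set by its *deviation function*

$$D(y)=\max_{q\in\mathcal P}\,(\mathbf 1/N-q)^\top y,\qquad y\in\mathbb R^N.$$

This is nonnegative, convex, positively homogeneous and unchanged by adding multiples of $\mathbf 1$ (compare Rockafellar et al. 2006). For square-integrable scalar random variables $X,Y$ with mean zero, put

$$Q(z)=\mathbb E[Y1_{\{Y>z\}}],\qquad \Delta_X(z)=\mathbb E[X(Y-z)_+]-\mathbb E[XY]\,\mathbb P(Y>z).$$

Suppose that $Y$ has a density, and let $a$ and $b$ be its essential infimum and supremum. Both functions are then bounded, continuous and zero outside $(a,b)$, and $Q>0$ on $(a,b)$.

LEMMA 1. *Let $(X_i,Y_i)$, $i=1,\dots,N$, be independent copies of such a pair, where $Y$ has a density, and let $D=D(Y_1,\dots,Y_N)$. There is a finite nonnegative measure $\nu$, depending only on $\mathcal P$ and the law of $Y$, such that*

$$\mathbb E D=\int Q\,d\nu,\qquad \mathbb E\Big[D\sum_iX_i\Big]=\int\Delta_X\,d\nu .$$

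Thus the bias that robustification introduces and the covariance that it exploits are integrals against the same measure. A pointwise comparison of $\Delta_X$ with $Q$ controls every weight set at every sample size. The reduction is in the spirit of the representation of law-invariant risk measures by mixtures of CVaR (Kusuoka 2001).

## 3. Log-concave prices

Let $n=1$, and suppose that $g>0$ almost surely, as in the production example of Anderson and Philpott. Write $\sigma^2$ for the variance of $g$ and $D=D(W_1,\dots,W_N)$. Then $x=\min K=\bar g-D$, so

$$2\mathcal R(\mathcal P)=\mathbb E(\bar W-D)^2=\frac{\sigma^2}N-\frac{2\gamma}N+\mathbb ED^2,\qquad \gamma=\mathbb E\Big[D\sum_iW_i\Big].\tag{2}$$

PROPOSITION 1. *Let $n=1$, and let $g$ be positive with a log-concave density. For every $N\ge2$ and every weight set,*

$$N_{\rm eff}(\mathcal P)\le N+1-\frac1{N^2-N+1}.$$

*Equivalently, when $H=1$, $\mathrm{VRS}(\mathcal P)\le(N-1)\sigma^2/(2N^3)$. Equality holds if and only if $g$ is a constant plus an exponential random variable and $\mathcal P=\mathcal C(1/N,1/N)$.*

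A risk-neutral decision maker in this model should therefore prefer one more observation to any weight set, even one designed with full knowledge of the distribution.

The proof combines two inequalities. The first, $\gamma\le\sigma\,\mathbb ED$, says that useful covariance must be paid for in bias. It already gives $N_{\rm eff}\le N+1$. The second, $\gamma^2\le(N-1)\sigma^2\operatorname{Var}D$, says that it must also be paid for in variance. Both are equalities in the following example.

**Example 1 (exponential distribution):** Let $g$ be a shifted exponential variable with $\sigma=1$, and let $\mathcal P=\mathcal C(1/N,\delta)$. The sum $G=\sum_i(g_i-\min_jg_j)$ has a gamma distribution with shape $N-1$ and is independent of $\min_jg_j$. Since $D=\delta G/N$, we have $\gamma=\delta(N-1)/N$ and $\mathbb ED^2=\delta^2(N-1)/N$. Hence

$$\mathrm{VRS}=\frac{N-1}N\Big(\frac\delta N-\frac{\delta^2}2\Big).$$

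The slope at zero is the marginal value $(N-1)/N^2$ found by Anderson and Philpott. The maximum, at $\delta=1/N$, is $(N-1)/(2N^3)$. □

## 4. General prices

We keep $n=1$ and $g>0$, but drop log-concavity. Let $W$ have density $f$ and distribution function $F$. Taking $X=Y=W$ in Section 2 gives

$$\Delta(z):=\Delta_W(z)=\int_z^\infty\big(Q(t)-\sigma^2f(t)\big)\,dt.\tag{3}$$

The function $Q/\sigma^2$ is the density of the zero-bias transform of $W$ (Goldstein and Reinert 1997), so $\Delta$ compares the tail of that transform with the tail of $W$. Define

$$\kappa=\sup_{a<z<b}\frac{\Delta(z)_+}{Q(z)}\in[0,\infty].$$

PROPOSITION 2. *Let $n=1$ and $g>0$ almost surely. Every weight set satisfies $N_{\rm eff}(\mathcal P)\le N+\kappa^2/\sigma^2$. Moreover*

$$\lim_{N\to\infty}\ \sup_{\mathcal P}\big(N_{\rm eff}(\mathcal P)-N\big)=\kappa^2/\sigma^2,$$

*and the limit is the same if the supremum is restricted to CVaR sets.*

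When $\kappa$ is finite, no shape of weight set gains more observations in the limit than a well-tuned CVaR set.

**Example 2 (gamma distribution):** For shape $k$ and unit scale, $\sigma^2=k$ and $Q(z)=(z+k)f(z)$. Then (3) gives $\Delta=Q$, so robustification is worth $1/k$ observations in the limit. Proposition 1 therefore fails for large $N$ as soon as $k<1$, which is exactly where log-concavity fails. □

**Example 3 (uniform distribution):** If $W$ is uniform on $[-b,b]$ then $\Delta(z)=-zQ(z)/3$. Thus $\kappa=b/3$, and robustification is worth one third of an observation in the limit. □

**Example 4 (heavy tails):** For $z>0$ put $m(z)=\mathbb E[W-z\mid W>z]$. Then $\Delta(z)/Q(z)\ge(zm(z)-\sigma^2)/(z+m(z))$. Hence $\kappa=\infty$ if $m(z)\to\infty$ as $z\to\infty$, as it does for lognormal prices. The number of observations gained is then unbounded, although Proposition 3 shows that it is $o(N)$. □

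## 5. Several decision variables

We now allow any $n$ and make no sign assumption on $g$. For $\mu\ne0$ define

$$\Gamma=\operatorname{tr}(H^{-1}\Sigma)\,\frac{x^{*\top}Hx^*}{x^{*\top}\Sigma x^*}.$$

This equals $1$ when $n=1$, exceeds $1$ when $n\ge2$, and equals $n$ in the isotropic case where $\Sigma$ is proportional to $H$.

PROPOSITION 3. *If $\mu\neq0$, then*

$$\limsup_{N\to\infty}\ \sup_{\mathcal P}\frac{N_{\rm eff}(\mathcal P)}N\le\Gamma.$$

With $H=I$, the number $1/\Gamma$ is the share of the SAA mean squared error that lies along $x^*$. The proof shows that reweighting cannot remove this share. It can remove all of the rest.

PROPOSITION 4. *Let $n\ge2$, let $H$ and $\Sigma$ be positive definite, and let $\mu\ne0$. There is a log-concave distribution, symmetric about $\mu$ and with covariance $\Sigma$, for which*

$$\lim_{N\to\infty}\frac{N_{\rm eff}(\mathcal C(1/N,\delta_N))}N=\Gamma,\qquad \delta_N=N^{-1/2}(\log N)^{-1/4}.$$

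The distribution is supported on a slab whose faces are orthogonal to $x^*$. Many observations lie close to the high-cost face, and the adversary's choice among them pulls $x$ towards the ray through $x^*$. The correction is driven by sample extremes, so it falls outside the expansions used by Lam (2021) and Lam and Wang (2026).

The construction needs the slab to be aligned with $x^*$, and in this it resembles Hodges' superefficient estimator. The next result shows that, with log-concave noise, one weight set cannot deliver such a gain on average over a range of means.

PROPOSITION 5. *Let $W$ have a log-concave density with mean zero and covariance $\Sigma$, and write $\mathrm{VRS}_\mu$ for the value of the robust solution when $g=\mu+W$. Let $\pi$ be a twice continuously differentiable probability density on $\mathbb R^n$ with compact support. There is a constant $C$, depending only on $H$, $\Sigma$ and $\pi$, such that for every $N$ and every weight set $\mathcal P$ that does not vary with $\mu$,*

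$$\int\mathrm{VRS}_\mu(\mathcal P)\,\pi(\mu)\,d\mu\le\frac C{N^2}.$$

Example 1, with $\pi$ supported in $(1,\infty)$, shows that the order $N^{-2}$ cannot be reduced in general.

## 6. Conclusions and discussion

For a positive scalar price, the limiting value of robust reweighting is determined by the single ratio $\kappa/\sigma$. Under log-concavity the value is less than one observation at every sample size. With several variables, reweighting can asymptotically correct the direction of a decision but not its scale, and $\Gamma$ is the resulting limit on the gain. This factor is sharp for given $H$, $\mu$ and $\Sigma$. We have not determined the best factor for each individual multivariate distribution.

These bounds come from the structure of DRQP and not from a lack of information, since a rule that knew the distribution could simply return $x^*$. The restrictions on the model therefore matter.

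First, $\mathcal P$ does not depend on the sample. This excludes Wasserstein balls, penalty formulations and radii selected from the data. Some such restriction is needed: a radius depending on both the sample and $\mu$ could return $\min(\bar g,\mu)$ whenever some observation lies below $\mu$.

Second, the cost has no random constant term. Anderson and Philpott observe that, with such a term, robustification can produce the sample midrange. For uniform data this converges at a faster rate than the sample mean.

Finally, $\mu\ne0$ is needed in Proposition 3. When $\mu=0$, taking $\mathcal P$ to be the whole simplex returns $x^*$ exactly whenever the origin lies in the convex hull of the sample.

## References

Anderson EJ, Philpott AB (2022) Improving sample average approximation using distributional robustness. *INFORMS Journal on Optimization* 4(1):90–124.

Awan J, Dong J (2022) Log-concave and multivariate canonical noise distributions for differential privacy. *arXiv:2206.04572*.

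Bobkov SG (1999) The size of singular component and shift inequalities. *Annals of Probability* 27(1):416–431.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

Brazitikos S, Giannopoulos A, Valettas P, Vritsiou BH (2014) *Geometry of Isotropic Convex Bodies* (American Mathematical Society).

Dong J, Roth A, Su WJ (2022) Gaussian differential privacy. *Journal of the Royal Statistical Society B* 84(1):3–37.

Goldstein L, Reinert G (1997) Stein's method and the zero bias transformation with application to simple random sampling. *Annals of Applied Probability* 7(4):935–952.

Gotoh J, Kim MJ, Lim AEB (2021a) Calibration of distributionally robust empirical optimization models. *Operations Research* 69(5):1630–1650.

Gotoh J, Kim MJ, Lim AEB (2021b) A data-driven approach to beating SAA out-of-sample. *arXiv:2105.12342*.

Kusuoka S (2001) On law invariant coherent risk measures. *Advances in Mathematical Economics* 3:83–95.

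Lam H (2021) On the impossibility of statistically improving empirical optimization: A second-order stochastic dominance perspective. *arXiv:2105.13419*.

Lam H, Wang T (2026) Achieving first-order statistical improvements in data-driven optimization: From no-free-lunch to amplified decision perturbation. *arXiv:2608.04312*.

Rockafellar RT, Uryasev S, Zabarankin M (2006) Generalized deviations in risk analysis. *Finance and Stochastics* 10(1):51–74.

## Appendix 1: Proofs of propositions

We take $H=I$ throughout. Lemmas 3–5 and inequality (12) are in Appendix 2, which does not depend on this appendix.

### Proof of Lemma 1

Let $\psi_i(t)$ be the expectation of $D$ with its $i$th argument fixed at $t$, and put $\psi=\sum_i\psi_i$. This function is convex and Lipschitz, and independence gives $\mathbb E[D\sum_iX_i]=\mathbb E[X\psi(Y)]$.

The Lipschitz function $D$ is differentiable almost everywhere. Where it is differentiable, $\mathbf 1^\top\nabla D(y)=0$ and $y^\top\nabla D(y)=D(y)$. Since $Y$ has a density, dominated convergence gives $\psi_i'(Y_i)=\mathbb E[\partial_iD\mid Y_i]$ almost surely. Therefore

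$$\mathbb E\psi'(Y)=0,\qquad \mathbb E[Y\psi'(Y)]=\mathbb ED.$$

The right derivative of $\psi$ is bounded and nondecreasing, so it has the form $\psi'(t)=m+\nu((-\infty,t])$ with $\nu$ finite and nonnegative. The two identities become

$$m=-\int\mathbb P(Y>z)\,\nu(dz),\qquad \mathbb ED=\int Q\,d\nu.$$

Also $\psi(t)=\psi(0)+mt+\int[(t-z)_+-(-z)_+]\,\nu(dz)$, where the integrand is at most $|t|$ in absolute value. Fubini's theorem and $\mathbb EX=0$ now give

$$\mathbb E[X\psi(Y)]=m\,\mathbb E[XY]+\int\mathbb E[X(Y-z)_+]\,\nu(dz)=\int\Delta_X\,d\nu.\qquad\square$$

### Proof of Proposition 1

If $\gamma\le0$ then $\mathrm{VRS}\le0$ by (2). Suppose that $\gamma>0$, so that $\operatorname{Var}D>0$. Lemmas 1 and 3 give

$$\gamma=\int\Delta\,d\nu\le\sigma\int Q\,d\nu=\sigma\,\mathbb ED.\tag{4}$$

For every real $\lambda$, Lemma 4 applies to $T=\bar W-\lambda D$. Choosing $\lambda=\gamma/(N\operatorname{Var}D)$ yields

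$$\frac{\sigma^2}N-\frac{\gamma^2}{N^2\operatorname{Var}D}\ge\frac{\sigma^2}{N^2},$$

that is, $\operatorname{Var}D\ge\gamma^2/((N-1)\sigma^2)$. Together with (4) this gives $\mathbb ED^2\ge N\gamma^2/((N-1)\sigma^2)$. By (2),

$$2\,\mathrm{VRS}\le\frac{2\gamma}N-\frac{N\gamma^2}{(N-1)\sigma^2}\le\frac{(N-1)\sigma^2}{N^3}.$$

Hence $N_{\rm eff}\le N^3/(N^2-N+1)$, which is the stated bound. Example 1 attains it.

Conversely, equality requires $\gamma>0$ and equality in (4). Then $\nu((a,b))>0$, so $\Delta(z)=\sigma Q(z)$ for some $z\in(a,b)$. By Lemma 3, $g$ is a shifted exponential variable.

Suppose that two weight sets, with deviation functions $D$ and $D'$, attain the bound for this distribution. Their Minkowski average is a weight set with deviation function $(D+D')/2$. By (2), its value of $\mathcal R$ is smaller by $\mathbb E(D-D')^2/8$, so $D=D'$ almost surely. By continuity the two functions agree on a translate of the positive orthant, and by invariance along $\mathbf 1$ they agree everywhere. A closed convex set is determined by its support function, so the two weight sets coincide. □

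### Proof of Proposition 2

For the upper bound we may assume that $\kappa<\infty$ and $\gamma>0$. Lemma 1 gives $\gamma\le\kappa\,\mathbb ED$, so $\kappa>0$. The covariance of $\bar W-D$ with $\bar W$ is $(\sigma^2-\gamma)/N$. By the Cauchy–Schwarz inequality, followed by minimization over $\gamma$,

$$2\mathcal R=(\mathbb ED)^2+\operatorname{Var}(\bar W-D)\ge\frac{\gamma^2}{\kappa^2}+\frac{(\sigma^2-\gamma)^2}{N\sigma^2}\ge\frac{\sigma^4}{\kappa^2+N\sigma^2}.$$

This is the upper bound. If $\kappa=0$ it is attained by SAA, so assume that $\kappa>0$.

Call $z\in(a,b)$ *regular* if it is the only solution $t$ of $F(t)=F(z)$. On a maximal interval in $(a,b)$ where $F$ is constant, $Q$ is constant and $\Delta$ decreases, by (3). The left endpoint of such an interval is a limit of regular points, because only countably many levels of $F$ have more than one quantile. By continuity, the supremum defining $\kappa$ may be restricted to regular points.

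Fix a regular $z$ with $\Delta(z)>0$, and let $k=\lceil NF(z)\rceil$, which is less than $N$ for large $N$. The deviation function of $\mathcal C(k/N,k/N)$ is

$$D_k(w)=\frac kN\bar w-\frac1N\sum_{i\le k}w_{(i)},$$

where $w_{(1)}\le\dots\le w_{(N)}$. Almost everywhere, $\partial_iD_k$ equals $k/N^2-1/N$ if $w_i$ is among the $k$ smallest coordinates, and $k/N^2$ otherwise. In the proof of Lemma 1 we therefore have $\psi'(t)=k/N-1+\mathbb P(Z_N\le t)$, where $Z_N$ is the $k$th smallest of $N-1$ independent copies of $W$. So $\nu$ is the law of $Z_N$.

As $z$ is regular, $Z_N\to z$ in probability. Hence $\mathbb ED_k\to Q(z)$, and the corresponding covariance $\gamma_k$ tends to $\Delta(z)$. Since $|\partial_iD_k|\le1/N$, the Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) gives

$$\operatorname{Var}D_k\le\tfrac12\sum_iN^{-2}\,\mathbb E(W_i-W_i')^2=\sigma^2/N,$$

where the $W_i'$ are independent copies. Thus $\mathbb ED_k^2\to Q(z)^2$.

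Put $\lambda=\gamma_k/(N\mathbb ED_k^2)$, which lies in $(0,1)$ for large $N$. The set $\mathcal C(k/N,\lambda k/N)$ has deviation function $\lambda D_k$, and (2) gives

$$2\mathcal R=\frac{\sigma^2}N-\frac{(\Delta(z)/Q(z))^2+o(1)}{N^2}.$$

Therefore $N_{\rm eff}-N\to(\Delta(z)/Q(z))^2/\sigma^2$. Taking the supremum over $z$ completes the proof. □

For Propositions 3 and 5 we need bounds on the diameter $\Lambda$ of $K$. Let $\varepsilon$ be a vector of $N$ independent uniform signs, and put $\beta=2\,\mathbb ED(\varepsilon)$.

LEMMA 2. *(a) If $Y_1,\dots,Y_N$ are independent copies of a variable $Y$ with a density, mean zero and median $m$, then $\mathbb ED(Y_1,\dots,Y_N)\ge\frac12\beta\,\mathbb E|Y-m|$.*

*(b) $\mathbb E\Lambda\le2n\beta\,\mathbb E\max_i|W_i|$.*

*(c) $\Lambda^2\le3\beta^2\sum_i|W_i|^2$.*

*Proof* For (a), the signs $\varepsilon_i=\operatorname{sgn}(Y_i-m)$ are independent and uniform, and $\mathbb E[Y_i\mid\varepsilon]=\varepsilon_i\,\mathbb E|Y-m|$. Apply Jensen's inequality.

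Part (b) is the standard symmetrization and contraction argument. The function

$$p(y)=D(y)+D(-y)=\max_{q,q'\in\mathcal P}(q-q')^\top y$$

is a seminorm with $\mathbb Ep(\varepsilon)=\beta$. We have $\Lambda\le\sum_{j=1}^np(V_j)$, where $V_j\in\mathbb R^N$ lists the $j$th coordinates of the $W_i$. Let $V_j'$ be an independent copy, let $\varepsilon$ be independent of both, and let $\circ$ denote the coordinatewise product. Then

$$\mathbb Ep(V_j)\le\mathbb Ep(V_j-V_j')=\mathbb Ep\big(\varepsilon\circ(V_j-V_j')\big)\le\beta\,\mathbb E\|V_j-V_j'\|_\infty.$$

The last step holds because $v\mapsto\mathbb Ep(\varepsilon\circ v)$ is convex, homogeneous and equal to $\beta$ at every vertex of $[-1,1]^N$. This proves (b).

For (c), Khintchine's inequality $|v|\le\sqrt3\,\mathbb E|v^\top\varepsilon|$ gives $|q-q'|\le\sqrt3\beta$ for $q,q'\in\mathcal P$. Apply the Cauchy–Schwarz inequality to $\sum_i(q_i-q_i')W_i$. □

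### Proof of Proposition 3

Put $\theta=\mu/|\mu|$, $Y=\theta^\top W$ and $D=D(Y_1,\dots,Y_N)$, so that $\Gamma=\operatorname{tr}\Sigma/\mathbb EY^2$. Consider any sequence of weight sets, with $N\to\infty$, along which $N\,\mathbb E|x-\mu|^2$ is bounded. It suffices to show that its lower limit is at least $\mathbb EY^2$.

*Step 1: a bounded test variable.* Choose $a<z_1<0<z_2<b$ with $\mathbb P(z_1\le Y\le z_2)>0$. Let

$$X=(Y-m)1_{\{z_1\le Y\le z_2\}},\qquad m=\mathbb E[Y\mid z_1\le Y\le z_2].$$

Then $|X|\le B:=z_2-z_1$, $\mathbb EX=0$ and $\mathbb E[XY]=\mathbb EX^2>0$. For $z\ge z_2$ we have $\Delta_X(z)\le0$. For $z\le z_1$,

$$\Delta_X(z)=\mathbb EX^2\,\mathbb P(Y\le z)\le\mathbb EX^2\,Q(z)/|z_1|.$$

On $[z_1,z_2]$ the ratio $\Delta_X/Q$ is continuous. So $\Delta_X\le CQ$ everywhere for some constant $C$, and Lemma 1 gives

$$\mathbb E[\bar XD]\le C\,\mathbb ED/N.\tag{5}$$

*Step 2: the diameter.* We claim that

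$$\mathbb E[(1+N\bar X^2)\Lambda^2]\le o(N)\,(\mathbb ED)^2.\tag{6}$$

If $\beta=0$ then $\Lambda=0$ by Lemma 2(c). Otherwise put $V=\Lambda^2/(N\beta^2)$. Finite variance implies $\mathbb E\max_i|W_i|=o(\sqrt N)$, so $V\to0$ in probability by Lemma 2(b). For any $L>0$, Lemma 2(c) gives

$$V\le\min(V,3L^2)+\frac3N\sum_i|W_i|^21_{\{|W_i|>L\}}.$$

Multiply by $1+N\bar X^2$ and take expectations. The first term tends to zero, because $N\bar X^2$ has bounded second moments. Since $\mathbb E[N\bar X^2\mid W_i]\le B^2$, the second is at most $3(1+B^2)\,\mathbb E[|W|^21_{\{|W|>L\}}]$. Letting $L\to\infty$ and using Lemma 2(a) proves (6).

*Step 3: the error along $\theta$.* Let $y$ minimize $\theta^\top y$ over $K$, and put $\eta=\theta^\top(x-y)\ge0$. Then

$$\theta^\top(x-\mu)=\bar Y-D+\eta.\tag{7}$$

By (1),

$$|\mu|\,\eta=\mu^\top(x-y)\le(\mu-x)^\top(x-y)\le|x-\mu|\,\Lambda.$$

The Cauchy–Schwarz inequality and (6) give $\mathbb E\eta\le o(1)\,\mathbb ED$ and $\mathbb E|\bar X\eta|\le o(N^{-1/2})\,\mathbb ED$. Taking expectations in (7) and using the first of these shows that $\mathbb ED=O(N^{-1/2})$.

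Now multiply (7) by $N\bar X$ and use (5), to obtain

$$N\,\mathbb E[\bar X\,\theta^\top(x-\mu)]\ge\mathbb EX^2-o(1).$$

The left side is at most $(\mathbb EX^2)^{1/2}(N\,\mathbb E|x-\mu|^2)^{1/2}$. Hence $\liminf N\,\mathbb E|x-\mu|^2\ge\mathbb EX^2$. Finally, $\mathbb EX^2\to\mathbb EY^2$ as $z_1\downarrow a$ and $z_2\uparrow b$. □

### Proof of Proposition 4

Put $\theta=\mu/|\mu|$ and $\sigma^2=\theta^\top\Sigma\theta$, and let $\Pi$ be the orthogonal projection onto $\theta^\perp$. Let $Y$ be uniform on $[-b,b]$, where $b=\sqrt3\sigma$. Let $Z$ be an independent centred Gaussian vector with covariance $\Sigma-\Sigma\theta\theta^\top\Sigma/\sigma^2$. This matrix is positive semidefinite and its kernel is spanned by $\theta$, so $Z$ is nondegenerate on $\theta^\perp$. Define

$$W=Y\,\Sigma\theta/\sigma^2+Z.$$

Then $W$ has a symmetric log-concave density and covariance $\Sigma$, and $\theta^\top W=Y$.

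Write $\delta=\delta_N$. For the weight set $\mathcal C(1/N,\delta)$,

$$K=\mu+(1-\delta)\bar W+\delta\operatorname{conv}\{W_1,\dots,W_N\}.\tag{8}$$

Thus $\theta^\top(x-\mu)$ differs from $(1-\delta)\bar Y$ by at most $\delta b=o(N^{-1/2})$, and so $N\,\mathbb E(\theta^\top(x-\mu))^2\to\sigma^2$. It remains to show that $\mathbb E|\Pi x|^2=o(1/N)$.

Fix orthonormal coordinates on $\theta^\perp$ and put $\rho=(\log N)^{3/8}$. Let $A$ be the event that both of the following hold:

(i) $|\bar W|\le\delta\rho$.

(ii) For each of the $2^{n-1}$ orthants there is an index $i$ such that $Y_i\le-b+N^{-1/2}$, and $\Pi W_i$ lies in that orthant with every coordinate at least $\rho$ in absolute value.

Since $\mathbb E|\bar W|^{16}=O(N^{-8})$, condition (i) fails with probability $O((\log N)^{-2})$. A given index satisfies (ii) for a given orthant with probability at least $N^{-1/2}e^{-O(\rho^2)}=N^{-1/2-o(1)}$. So (ii) fails with probability at most $2^{n-1}\exp(-N^{1/2-o(1)})$. Therefore $\mathbb P(A^c)=O((\log N)^{-2})$.

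On $A$, the convex hull of the points $\Pi W_i$ in (ii) contains the cube $[-\rho,\rho]^{n-1}$, since its support function in any direction $v$ is at least $\rho\|v\|_1$. By (i), some convex combination $u$ of the corresponding $W_i$ has $\Pi u=-(1-\delta)\Pi\bar W/\delta$. The point $y=\mu+(1-\delta)\bar W+\delta u$ lies in $K$ and satisfies

$$\Pi y=0,\qquad \theta^\top(y-x)\le\delta N^{-1/2}.$$

For large $N$ we also have $0<\theta^\top x\le2|\mu|$ on $A$. Then (1) gives

$$|\Pi x|^2\le(\theta^\top x)\,\theta^\top(y-x)\le2|\mu|\,\delta N^{-1/2}=o(1/N).$$

For every sample, (8) gives $|\Pi x|\le|\bar W|+\delta\max_i|W_i|$. Since $W$ has Gaussian tails, $\mathbb E\max_i|W_i|^4=O((\log N)^2)$, and so $\mathbb E|\Pi x|^4=O(N^{-2}\log N)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[|\Pi x|^21_{A^c}]=O\big(N^{-1}(\log N)^{-1/2}\big).\qquad\square$$

### Proof of Proposition 5

The letter $C$ denotes positive constants that depend only on $\Sigma$ and $\pi$. Since $\mathrm{VRS}_\mu\le\operatorname{tr}\Sigma/(2N)$, we may assume that $N$ exceeds any such constant.

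The set $K_0=\bar g-K=\{\sum_i(1/N-q_i)W_i:q\in\mathcal P\}$ does not depend on $\mu$. It contains the origin and has diameter $\Lambda$. Define

$$h(p)=\max_{k\in K_0}p^\top k,\qquad M(p)=\max_{k\in K_0}\big(p^\top k-\tfrac12|k|^2\big).$$

Then $h(p)=D(p^\top W_1,\dots,p^\top W_N)$ and $|M-h|\le\Lambda^2/2$. The function $M$ is continuously differentiable, and $\nabla M$ is the projection onto $K_0$. In particular $|\nabla M|\le\Lambda$, and

$$v:=\bar g-x=\nabla M(\mu+\bar W).$$

Put

$$\ell=\mathbb E\Lambda,\qquad s_\mu^2=\mathbb E|v|^2,\qquad s^2=\int s_\mu^2\,\pi\,d\mu,\qquad J=\int\mathbb E[\bar W^\top v]\,\pi\,d\mu.$$

Since $x-\mu=\bar W-v$, the integral to be bounded is $J-s^2/2$. Both $\Lambda$ and $|\bar W|$ are seminorms of the log-concave vector $(W_1,\dots,W_N)$. By (12), $\mathbb E\Lambda^4\le C\ell^4$ and $\mathbb E|\bar W|^4\le C/N^2$.

*Step 1: a lower bound on $s$.* For $t\in[0,1]$ we have $tK_0\subseteq K_0$, so

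$$|\bar g||v|\ge M(\bar g)\ge t\big(h(\mu)-|\bar W|\Lambda\big)-t^2\Lambda^2/2.$$

For $\mu$ in the support of $\pi$ it follows that

$$t\,\mathbb Eh(\mu)\le C\big(s_\mu+t\ell N^{-1/2}+t^2\ell^2\big).\tag{9}$$

Lemma 2(a) and (12) give $\mathbb Eh(\mu)\ge\beta|\mu|/C$. Taking $r=\log N$ in (12) gives $\mathbb E\max_i|W_i|\le C\log N$, so $\ell\le C\beta\log N$ by Lemma 2(b). Hence $\int\mathbb Eh(\mu)\,\pi\,d\mu\ge\ell/(C\log N)$.

Integrate (9) against $\pi$, with $t$ chosen so that $t\ell=\min(\ell,N^{-1/4})$. For large $N$ the last two terms can be absorbed on the left, leaving

$$\min(\ell,N^{-1/4})\le Cs\log N.\tag{10}$$

*Step 2: an upper bound on $J$.* For fixed $W_1,\dots,W_N$, integration by parts gives

$$\int\bar W^\top v\;\pi\,d\mu=-\int M(\mu+\bar W)\;\bar W^\top\nabla\pi\,d\mu.$$

Into this we substitute

$$M(\mu+\bar W)=M(\mu)+\bar W^\top v+\int_0^1\bar W^\top\big[\nabla M(\mu+t\bar W)-\nabla M(\mu+\bar W)\big]dt.$$

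In the last term, a change of variable moves the shifts onto $\nabla\pi$. Since $\int|\nabla\pi(p-w)-\nabla\pi(p)|\,dp\le C|w|$, that term contributes at most $C|\bar W|^3\Lambda$. Replacing $M(\mu)$ by $h(\mu)$ costs at most $C|\bar W|\Lambda^2$. Taking expectations,

$$J\le\int\Big(\big|\mathbb E[h(\mu)\bar W]\big|+\mathbb E\big[|\bar W|^2|v|\big]\Big)|\nabla\pi|\,d\mu+C\big(\ell N^{-3/2}+\ell^2N^{-1/2}\big).$$

For $\mu\neq0$, apply Lemmas 1 and 5 with $Y=\mu^\top W$ and with $X$ equal to each coordinate of $W$ in turn. This gives $|\mathbb E[h(\mu)\bar W]|\le C\,\mathbb Eh(\mu)/N$, which we bound using (9) with $t=1$. Also $\mathbb E[|\bar W|^2|v|]\le Cs_\mu/N$.

Because $\pi$ is nonnegative with a bounded Hessian, Taylor's theorem gives $|\nabla\pi|^2\le C\pi$. As $\pi$ has compact support, $\int s_\mu|\nabla\pi|\,d\mu\le Cs$. Altogether,

$$J\le C\big(s/N+\ell N^{-3/2}+\ell^2N^{-1/2}\big).\tag{11}$$

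*Step 3: conclusion.* If $\ell>N^{-1/4}$, then (10) gives $s\ge N^{-1/4}/(C\log N)$. The Cauchy–Schwarz bound $J\le CsN^{-1/2}$ then shows that $J-s^2/2<0$ for large $N$. Otherwise $\ell\le Cs\log N$, and for large $N$ inequality (11) gives

$$J-s^2/2\le Cs/N-s^2/4\le C^2/N^2.\qquad\square$$

## Appendix 2: Inequalities for log-concave distributions

We use the following standard facts (see Brazitikos et al. 2014, Chapters 1 and 2). Log-concave densities are bounded and decay at least exponentially. Log-concavity is preserved by products and affine images, and passes from a scalar density to its survival function. A log-concave scalar variable $Y$ with mean zero satisfies Grünbaum's inequality $\mathbb P(Y>0)\le1-1/e$. Finally, Borell's inequality states that for a log-concave random vector $V$, a seminorm $p$ and $r\ge1$,

$$\big(\mathbb E\,p(V)^r\big)^{1/r}\le C_0\,r\,\mathbb E\,p(V),\tag{12}$$

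where $C_0$ is a universal constant.

In Lemmas 3 and 4, $W$ is a scalar variable with mean zero, variance $\sigma^2$ and distribution function $F$. Its density is $f=e^{-U}$ on $(a,b)$ and zero elsewhere, where $U$ is convex.

LEMMA 3. *We have $\Delta(z)\le\sigma Q(z)$ for all $z$. If equality holds at some $z\in(a,b)$, then $W$ is a centred exponential variable.*

*Proof* By scaling we take $\sigma=1$. The function $G=Q-\Delta$ tends to zero at $a$ and at $b$. On $(a,b)$, equation (3) gives

$$G'=L,\qquad L(z)=Q(z)-(1+z)f(z).$$

The function $L$ is locally absolutely continuous, and almost everywhere

$$L'(z)=(1+z)\big(U'(z)-1\big)f(z).$$

Since $Q$ vanishes at both endpoints and $b>0$, we have $L(b-)\le0$. Similarly $L(a+)\ge0$ if $a<-1$.

Choose $m\in[a,b]$ such that $U'\le1$ on $(a,m)$ and $U'\ge1$ on $(m,b)$. Put $z_1=\min(m,-1)$ and $z_2=\max(m,-1)$. Within $(a,b)$ there are three regions, any of which may be empty.

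- To the left of $z_1$, $L$ is nondecreasing. This region is nonempty only if $a<-1$, so $L\ge0$ there.
- Between $z_1$ and $z_2$, $L$ is nonincreasing.
- To the right of $z_2$, $L$ is nondecreasing, so $L\le L(b-)\le0$ there.

Hence $L$ is first nonnegative and then nonpositive. So $G$ is first nondecreasing and then nonincreasing, which proves that $G\ge0$.

Suppose that $G(z)=0$ for some $z\in(a,b)$. Then $G$ vanishes on $(a,z)$ or on $(z,b)$, and on that interval $L=0$ and $U'=1$. In the first case we may take $m=a$, and the description above gives $L\le0$ throughout. In the second case we may take $m=b$, and it gives $L\ge0$ throughout. As $\int_a^bL=0$, in both cases $L\equiv0$. Thus $f$ is proportional to $e^{-z}$ on $(a,b)$, and $L(b-)=0$ forces $b=\infty$. □

The next proof starts from a known type of shift inequality. Such inequalities are studied by Bobkov (1999). Shifting one coordinate at a time is the group privacy argument of Dong et al. (2022), and Awan and Dong (2022, Theorem 4.3) give the product inequality for symmetric log-concave laws. We include the argument because we need it without symmetry.

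LEMMA 4. *Let $T:\mathbb R^N\to\mathbb R$ be a Borel function with $T(w+t\mathbf 1)=T(w)+t$ for all $w$ and $t$, such that $T(W_1,\dots,W_N)$ is square-integrable. Then $\operatorname{Var}T\ge\sigma^2/N^2$.*

*Proof* Let $P$ be the law of $(W_1,\dots,W_N)$ and $e_i$ the $i$th unit vector. We claim that for a Borel set $A$, $z>a$ and $h>0$,

$$P(A)\le F(z)\quad\Longrightarrow\quad P(A+he_i)\le F(z+h).\tag{13}$$

This is trivial if $z+h\ge b$. Otherwise put $\lambda=f(z+h)/f(z)$. By log-concavity, $f(t+h)-\lambda f(t)$ is nonnegative for $t\le z$ and nonpositive for $t\ge z$. Therefore

$$P(A+he_i)-\lambda P(A)=\int_A\big(f(w_i+h)-\lambda f(w_i)\big)\prod_{j\ne i}f(w_j)\,dw\le F(z+h)-\lambda F(z),$$

and (13) follows. Applying it to each coordinate in turn shows that

$$P(T\le t)\le F(z)\quad\Longrightarrow\quad P(T\le t+h)\le F(z+Nh).$$

Each level set of $T$ meets each line parallel to $\mathbf 1$ in one point, so $T$ has no atoms. Let $t_u$ and $z_u$ be the $u$-quantiles of $T$ and $W$. For $0<u<v<1$, take $t=t_u$, $z=z_u$ and $h=t_v-t_u$. This gives $z_v-z_u\le N(t_v-t_u)$. Consequently

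$$\sigma^2=\iint_{u<v}(z_v-z_u)^2\,du\,dv\le N^2\iint_{u<v}(t_v-t_u)^2\,du\,dv=N^2\operatorname{Var}T.\qquad\square$$

LEMMA 5. *Let $X$ and $Y$ each have mean zero and a log-concave density, with any joint distribution. Then $|\Delta_X(z)|\le C(\mathbb EX^2)^{1/2}Q(z)$ for all $z$, where $C$ is a universal constant.*

*Proof* By scaling we take both variances to be $1$. Replacing $(Y,z)$ by $(-Y,-z)$ leaves $Q(z)$ and $\Delta_X(z)$ unchanged, so we take $z\ge0$. Put $p=\mathbb P(Y>z)$. We may assume that $p>0$, and Grünbaum's inequality gives $p\le1-1/e$. Below, $C$ denotes various universal constants.

By (12) we have $\mathbb E|Y|\ge1/C$, so

$$Q(z)=p\,\mathbb E[Y\mid Y>z]\ge p\max\big(z,\tfrac12\mathbb E|Y|\big)\ge p(1+z)/C.\tag{14}$$

Put $r=\log(e/p)>1$. Hölder's inequality and (12) give

$$\mathbb E[X^21_{\{Y>z\}}]\le(\mathbb E|X|^{2r})^{1/r}\,p^{1-1/r}\le Cr^2p.$$

The survival function of $Y$ is log-concave, and by Chebyshev's inequality it is at least $3/4$ at $-2$. Hence $\mathbb P(Y>z+t)\le pe^{-\lambda t}$ for $t\ge0$, where

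$$\lambda=\frac{\log(3/(4p))}{z+2}\ge\frac r{C(1+z)}.$$

The last inequality uses $p\le1-1/e<3/4$. It follows that $\mathbb E(Y-z)_+^2\le2p/\lambda^2$. By the Cauchy–Schwarz inequality,

$$|\Delta_X(z)|\le Crp/\lambda+p\le Cp(1+z).$$

Comparison with (14) completes the proof. □
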